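\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pa}{\partial}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Boundary Feedback Rigidity of the Nonlinear Complex Ginzburg-Landau Equation with Space and Time Dependent Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backstepping converts the linearized complex Ginzburg-Landau equation into a stable heat equation. We study such conversions for $u_t=au_{xx}+F(x,t,u)$, with $\Re a>0$ and $F$ smooth, on an interval controlled at one end. We admit every $C^3$ change of state in $H^1$, possibly nonlocal and time dependent, that carries the controlled trajectories onto those of another such equation with the same $a$. Every such map is shown to be of Volterra type. If $\Im a\ne0$ and $F=\mu(x,t)u-c(x,t)|u|^2u$ with $c$ nowhere zero, it is locally just $w=\gamma(t)u+\phi(x,t)$. Thus the cubic equation has no nontrivial conversion in this class, whether the target is linear or nonlinear. For $F=b(x,t,u)u$ with $b$ uniformly analytic in $(t,\Re u,\Im u)$, a conversion into a linear equation exists near zero {\it if and only if} $a$ is real or $b$ is holomorphic in $u$, and the method of dominants then constructs it. Both Dirichlet and Neumann conditions at the uncontrolled end are treated.
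\end{abstract}

\section{Introduction}
In this paper we ask which equations can be obtained, by boundary feedback and a change of state, from
\begin{equation}\label{F}
u_t=au_{xx}+F(x,t,u),\qquad 0<x<1,\quad t\in I.
\end{equation}
Here $I$ is an open interval, $u$ is complex valued, $\Re a>0$, and $F$ is $C^\infty$ in the real sense on $[0,1]\times I\times\C$. The input is $u(1,t)$, and at the other end $u(0,t)=0$ or $u_x(0,t)=0$. The main example is the complex Ginzburg-Landau equation (CGLE),
\begin{equation}\label{cubic}
F=\mu(x,t)u-c(x,t)|u|^2u,
\end{equation}
a standard model for oscillating media and for vortex shedding. In the Dirichlet case, a smooth advection term can be removed by multiplying $u$ by a nonvanishing function, which preserves the form (\ref{cubic}).

Backstepping looks for a Volterra transformation $u\mapsto w$ onto a target
\begin{equation}\label{G}
w_t=aw_{xx}+G(x,t,w)
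\end{equation}
that is stable when $w(1,t)=0$. This last condition is the feedback law. For linear plants the transformation was constructed by Liu \cite{liu} in the real case and by Aamo, Smyshlyaev and Krstic \cite{ask} in the complex case. Jia \cite{jia} allowed a coefficient depending on both $x$ and $t$, analytically in $t$, by using Colton's method of dominants \cite{col}. He closed by asking whether the method applies when the coefficient also depends on $u$, that is, when $F=b(x,t,u)u$.

There are reasons to expect that it does. The usual finite difference approximations of (\ref{F}) are in strict feedback form, hence feedback linearizable, and Aamo and Krstic \cite{ak} stabilized a discretized CGLE globally by backstepping. For real parabolic equations with Volterra nonlinearities, Vazquez and Krstic \cite{vk} introduced linearizing transformations given by Volterra series. The CGLE itself is locally null controllable \cite{rz,xz} and locally exactly controllable in spaces of analytic functions \cite{lrr}. Yet the backstepping designs for it that we know, such as \cite{moy}, rest on a linear transformation.

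We show that dispersion, $\Im a\neq0$, obstructs the nonlinear theory. Our results concern $C^3$ changes of state that carry all controlled trajectories of (\ref{F}) onto those of (\ref{G}), with $G$ smooth and otherwise arbitrary. On $H^1$, every such map is automatically of Volterra type, so nothing is gained by allowing Fredholm transformations as in \cite{cl,hl}. If $\Im a\ne0$, the map preserves $F_{u\bar u}$ and $F_{\bar u\bar u}$ along the state, up to nonzero factors independent of $x$. For (\ref{cubic}) with $c\neq0$, the first of these is a multiple of the state itself, and this forces the map to be trivial. No analyticity is needed for these results. For analytic $b$ we then answer Jia's question: a linearizing transformation exists near zero exactly when $a$ is real or $b$ is holomorphic in $u$.

The closest earlier obstructions that we know are linear. Transformation operators for ordinary differential equations of order above two impose analyticity conditions on the coefficients; see Malamud \cite{mal}. For coupled parabolic equations with unequal real diffusions, one adds boundary trace terms to the target \cite{vk2}. We prove that such terms do not help here.

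Section \ref{sec2} treats the Dirichlet problem. The Volterra structure is derived in subsection \ref{s21} and the invariants in subsection \ref{s22}. Rigidity follows in subsection \ref{s23}, and the linearizable equations are identified in subsection \ref{s24}. Section \ref{sec3} gives the corresponding results for the Neumann problem.

\section{Dirichlet Boundary Value Problem}\label{sec2}
A {\it trajectory} of (\ref{F}) is a solution $u\in C^\infty([0,1]\times[t_0,t_1])$, $t_0<t_1$, with $u(0,t)=0$. Nothing is imposed at $x=1$. Trajectories of (\ref{G}) are defined likewise. A {\it state space} is a closed subspace $X$ of some $H^m(0,1)$, with $m\ge1$ an integer, that contains the states of all trajectories of both equations. The basic one is
\[
X_1=\{u\in H^1(0,1):u(0)=0\}.
\]

\begin{defi}\label{def}
A {\it feedback equivalence} is a real $C^3$ diffeomorphism $(t,u)\mapsto(t,\Phi(t,u))$ between open subsets $\U$ and $\mathcal V$ of $I\times X$ which maps the trajectories of (\ref{F}) lying in $\U$ onto the trajectories of (\ref{G}) lying in $\mathcal V$.
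\end{defi}

This is the property that backstepping provides, since the derivation of the target equation does not use the condition at $x=1$. A linear operator $S$ is called {\it causal} if, for every $x>0$, $z=0$ on $[0,x]$ implies $Sz=0$ on $[0,x]$. Let $\D$ be the space of smooth functions on $[0,1]$ vanishing near $0$, and let $H^m_*$ be its closure in $H^m$.

Call $(t,u)$ {\it admissible} if $u$ is smooth and satisfies the compatibility conditions of all orders for (\ref{F}) at $x=0$ and time $t$. These conditions express each even order derivative of $u$ at $0$ through lower ones. Every point of a trajectory is admissible. Conversely, a trajectory starts from every admissible point: extend $u$ and $F$ smoothly to $[0,2]$, so that they vanish near $2$, and solve the Dirichlet problem there for a short time. We shall use two facts.
\begin{itemize}
\item[(A1)] If $(t,u)$ is admissible and $z\in\D$, so is $(t,u+z)$. In particular $H^m_*\subset X$.
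\item[(A2)] Admissible points are dense in $I\times X_1$.
\end{itemize}
For (A2), take a smooth $u\in X_1$. Borel's lemma gives an admissible $v$ with $v(0)=u(0)$. If $\chi$ is a cutoff equal to $1$ near $0$, then $u+\chi(x/\delta)(v-u)\to u$ in $H^1$ as $\delta\to0$.

Let $\Phi$ be a feedback equivalence. At each admissible point of $\U$,
\begin{equation}\label{E0}
\pa_t\Phi+D\Phi\,[au''+F(\cdot,t,u)]=a\Phi''+G(\cdot,t,\Phi),
\end{equation}
where primes are $x$ derivatives and $D$ is the derivative in the state. Fix a trajectory $u$ in $\U$ with image $w$, and put
\[
T(t)=D\Phi(t,u(t)),\qquad Q(t)=D^2\Phi(t,u(t)).
\]
These are $C^1$ in $t$. We identify $z$ with $(z,\bar z)$ and extend real multilinear maps complex multilinearly to $\C^2$ valued functions. The components are labelled $+$ and $-$, with basis $e_\pm$. Multiplication by $a$ becomes $A=\diag(a_+,a_-)$, where $a_+=a$ and $a_-=\bar a$. The derivatives of $F$ and $G$ along $u$ and $w$ become smooth matrices $V(x,t)$ and $\tilde V(x,t)$. The $+$ component of $D^2F(e_j,e_l)$ is denoted by $F_{jl}$, so that $F_{+-}=F_{u\bar u}$ and $F_{--}=F_{\bar u\bar u}$.

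By (A1) we may differentiate (\ref{E0}) in directions from $\D$. For $z,z_1,z_2\in\D^2$ this gives
\begin{equation}\label{E1}
A(Tz)''-TAz''=Bz,\qquad B=\dot T+TV-\tilde VT,
\end{equation}
and
\begin{equation}\label{E2}
\begin{split}
&\dot Q(z_1,z_2)+Q(Az_1''+Vz_1,z_2)+Q(z_1,Az_2''+Vz_2)\\
&\quad-(A\pa_x^2+\tilde V)Q(z_1,z_2)=D^2G(Tz_1,Tz_2)-TD^2F(z_1,z_2).
\end{split}
\end{equation}
Moreover $(Tz)(0)=0$. By continuity, (\ref{E1}) extends to the closure of $\D^2$ in $H^{m+2}$, and there $\|Tz\|_{H^{m+2}}\le C\|z\|_{H^{m+2}}$.

\subsection{The Volterra Structure of the Conversion}\label{s21}
We begin with a Carleman estimate for the kernel equations. Its proof follows the method of Tr\`eves and H\"ormander \cite{hor}; see \cite{isa} for general anisotropic estimates. Norms without a subscript are $L^2$ norms.

\begin{lemma}\label{carl}
Let $P=\pa_t+c_1(\pa_n+c_2\pa_s)^2-c_3\pa_s^2$ have constant complex coefficients with $c_1\ne0$ and $\Re c_3>0$, and let $M>0$. There are $\Lambda>0$ and a bounded neighbourhood of the origin in $\R^3$ with the following property. If $\psi=n+\Lambda n^2-Ms^2+\psi_1(t)$ with $\psi_1$ smooth and real, then for large $\tau$
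\begin{equation}\label{ce}
\tau^{3/2}\|e^{\tau\psi}f\|\le C\|e^{\tau\psi}Pf\|
\end{equation}
whenever $f,Pf\in L^2$ and $f$ has compact support in that neighbourhood.
\end{lemma}

\begin{proof}
By mollification we may take $f$ smooth. We may also take $\psi_1=0$, since $\psi_1$ adds only an error $O(\tau)\|e^{\tau\psi}f\|$. Put $v=e^{\tau\psi}f$ and
\[
Z_n=\pa_n-\tau(1+2\Lambda n),\quad Z_s=\pa_s+2\tau Ms,\quad Z=Z_n+c_2Z_s.
\]
Then $e^{\tau\psi}Pf=P_\tau v$, where $P_\tau=\pa_t+p(Z_n,Z_s)$ and $p=c_1Z^2-c_3Z_s^2$. Let $E=\|v_n\|+\|v_s\|+\tau\|v\|$, and suppose $2\Lambda|n|+2M|s|\le\epsilon$ on the support of $v$. Below, $C$ is independent of $\Lambda$ and of $\epsilon\le1$. Taking the real part of $\langle P_\tau v,v\rangle$ gives
\[
\Re c_3\,\|v_s\|^2\le\|P_\tau v\|\|v\|+C\|Zv\|E+C\epsilon E^2.
\]
Also
\[
\|v_n\|^2+\tau^2\|v\|^2=\|(\pa_n-\tau)v\|^2\le C(\|Zv\|^2+\|v_s\|^2+\epsilon^2E^2).
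\]
Fixing $\epsilon$ small, we obtain
\begin{equation}\label{ell}
E^2\le C\|Zv\|^2+C\tau^{-2}\|P_\tau v\|^2.
\end{equation}

The only nonzero commutators among $\pa_t,Z_n,Z_s$ and their adjoints are $d_n=[Z_n^*,Z_n]=4\Lambda\tau$ and $d_s=[Z_s^*,Z_s]=-4M\tau$. Moving all adjoints to the left therefore gives the identity
\[
\|P_\tau^*v\|^2=\|P_\tau v\|^2+\sum_{1\le|\nu|\le2}\frac{(-d)^\nu}{\nu!}\|p^{(\nu)}(Z_n,Z_s)v\|^2.
\]
The derivative of $p$ in its first variable is $2c_1Z$. Hence
\[
16\Lambda|c_1|^2\tau\|Zv\|^2\le\|P_\tau v\|^2+C\tau E^2+C_\Lambda E^2.
\]
Combine this with (\ref{ell}), choosing first $\Lambda$ and then $\tau$ large. The result is $\tau E^2\le C\|P_\tau v\|^2$, which implies (\ref{ce}).
\end{proof}

\begin{theorem}\label{volt}
For any feedback equivalence, $D\Phi$ and its inverse are causal at every admissible point of $\U$. If $X=X_1$, this holds throughout $\U$. In that case $u=v$ on $[0,x]$ implies $\Phi(t,u)=\Phi(t,v)$ on $[0,x]$, provided the segment from $(t,u)$ to $(t,v)$ lies in $\U$.
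\end{theorem}

\begin{proof}
We work along a trajectory. For $y>0$ let $z_y(x)=(x-y)_+^{m+2}/(m+2)!$, and let $K(x,y,t)$ be the matrix with columns $(T(t)z_ye_\pm)(x)$. The functions $K,K_t,K_x,K_y,K_{xx},K_{yy}$ are continuous, and $K=0$ for $y\ge1$ and for $x=0$. By Taylor's formula,
\[
Vz_y=z_yV(y,t)+\int_y^1z_\eta\,\varrho(\eta,y,t)\,d\eta\qquad(y<1)
\]
with a bounded matrix $\varrho$. Extend $K$ oddly in $x$. Since $z_y''=\pa_y^2z_y$, equation (\ref{E1}) gives
\begin{equation}\label{ineq}
|(\pa_t-a_i\pa_x^2+a_j\pa_y^2)K_{ij}|\le C|K|+C\int_y^\infty|K(x,\eta,t)|\,d\eta
\end{equation}
on $\Omega=(-1,1)\times(0,\infty)\times(t_0,t_1)$. We claim that the support $\mathcal S$ of $K$ in $\Omega$ lies in $\{y\le|x|\}$.

Suppose $(x_*,y_*,t_*)\in\mathcal S$ and $y_*>|x_*|$. Put
\[
h=y-\beta\sqrt{x^2+\delta^2}-L(t-t_*)^2.
\]
Choose $\beta<1$ close to $1$ and $\delta>0$ small, so that $h(x_*,y_*,t_*)>1-\beta$. As $y\le1$ on $\mathcal S$, the part of $\mathcal S$ where $h\ge h(x_*,y_*,t_*)$ is compact in $\Omega$ for large $L$. So $h$ attains its maximum over $\mathcal S$. After shifting time, we write the maximum point as $(x_0,y_0,0)$.

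At this point $h_x=-\vartheta$ with $|\vartheta|<1$. In the coordinates $s=x-x_0$ and $n=y-y_0-\vartheta s$, the four operators in (\ref{ineq}) have the form in Lemma \ref{carl}, with
\[
c_1=a_j-\vartheta^2a_i,\qquad c_2=\frac{\vartheta a_i}{c_1},\qquad \frac1{c_3}=\frac1{a_i}-\frac{\vartheta^2}{a_j}.
\]
Here $c_1\ne0$ and $\Re(1/c_3)=(1-\vartheta^2)\Re a/|a|^2>0$. The proof of the lemma allows one $\Lambda$ for all four.

On $\mathcal S$ we have $n':=n+\ell t\le C_0(s^2+t^2)$ for some constants $\ell$ and $C_0>0$. Take $M=C_0+1$ and $\psi_1=\ell t-(M+2\Lambda\ell^2)t^2$. Then
\[
\psi\le n'+2\Lambda n'^2-M(s^2+t^2).
\]
Thus in a small closed ball $\mathcal N$ about the origin we have $\psi_y>0$, and $\psi<0$ on $\mathcal S\setminus\{0\}$.

Let $\chi$ be a cutoff equal to $1$ near the origin and supported in a much smaller ball. On the support of $\chi$, the integral in (\ref{ineq}) involves only points of $\mathcal N$, by the maximality of $h$. Since $\psi_y>0$, its weighted norm is at most $C\|e^{\tau\psi}K\|_{L^2(\mathcal N)}$. Applying (\ref{ce}) to each $\chi K_{ij}$, we obtain, for some $\epsilon>0$,
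\[
\tau^{3/2}\|e^{\tau\psi}\chi K\|\le C\|e^{\tau\psi}\chi K\|+Ce^{-\epsilon\tau}.
\]
Letting $\tau\to\infty$ shows that $K=0$ near the origin. This contradiction proves the claim.

If $z\in\D^2$ vanishes on $[0,x]$, then $z=\int_x^1z_y\,z^{(m+3)}(y)\,dy$, so $Tz=0$ on $[0,x]$. By density and continuity, $T(t)$ is causal for all $t\in[t_0,t_1]$. The same argument applies to the inverse equivalence. The assertions for $X_1$ follow from (A2) and integration along the segment.
\end{proof}

\subsection{Two Invariants of the Conversion}\label{s22}
In this subsection $\Im a\ne0$. We test (\ref{E1}) and (\ref{E2}) on growing exponentials, in the spirit of Lax's argument for the necessity of hyperbolicity \cite{lax}. Let $\Pi=\{\zeta\in\C:\Re\zeta>0\}$. For an operator $S$ and $k\in\Pi$, write $S_k=e^{-kx}Se^{kx}$.

\begin{lemma}\label{symb}
For $\alpha\in\D^2$, $t\in[t_0,t_1]$ and $R\ge1$ we have $\|T_{R\zeta}(t)\alpha\|\le C\|\alpha\|_{H^m}$, locally uniformly in $\zeta\in\Pi$. For fixed $\zeta$, every sequence $R\to\infty$ has a subsequence along which
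\[
T_{R\zeta}(t)\alpha\to\diag\big(g_+(\zeta,t),g_-(\zeta,t)\big)\,\alpha\quad\text{in }L^2
\]
for all $t$ and $\alpha$. The numbers $g_\pm(\zeta,t)$ are nonzero and continuous in $t$.
\end{lemma}

\begin{proof}
A bounded causal operator $S$ on $L^2$ satisfies $\int_0^x|Sf|^2\le\|S\|^2\int_0^x|f|^2$. A positive decreasing weight is a superposition of the indicator functions of the intervals $[0,x]$. This gives the classical estimate \cite{dv}
\begin{equation}\label{wt}
\|S_k\|\le\|S\|,\qquad k\in\Pi.
\end{equation}
Let $J$ be integration from $0$, and take $S=\pa^mTJ^m$. By Theorem \ref{volt}, $T$, $T^{-1}$, $\dot T$ and $B$ are causal and preserve $H^m_*$. So (\ref{wt}) applies to $S$, $S^{-1}$, $\dot S$ and $\pa^mBJ^m$. For $\alpha\in\D$, equation (\ref{E1}) then gives
\begin{equation}\label{Sk}
a_i(\pa+k)^2S^{ij}_k\alpha=a_jS^{ij}_k(\pa+k)^2\alpha+O(1)\quad\text{in }L^2.
\end{equation}
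The function $S_k^{ij}\alpha$ vanishes near $0$, and $\|(\pa+\kappa)v\|\ge\Re\kappa\,\|v\|$ whenever $v(0)=0$.

Let $i\ne j$ and $\theta^2=a_j/a_i$. Then $|\theta|=1$ and $\theta\ne\pm1$, so $\Re(1\pm\theta)>0$. By (\ref{Sk}),
\[
\big(\pa+k(1+\theta)\big)\big(\pa+k(1-\theta)\big)S_k^{ij}\alpha=O(|k|).
\]
Hence $S^{ij}_{R\zeta}\alpha\to0$ for real $\zeta>0$. These functions of $\zeta$ are holomorphic and uniformly bounded on $\Pi$. By Vitali's theorem they tend to $0$ in $L^2$ for every $\zeta\in\Pi$.

For $i=j$, equation (\ref{Sk}) reads
\begin{equation}\label{dg}
(\pa+2k)\pa S_k^{ii}\alpha=S_k^{ii}(\pa+2k)\pa\alpha+O(1).
\end{equation}
So $S^{ii}_{R\zeta}\alpha$ is bounded in $H^1$. The operators $S_{R\zeta}$ are uniformly bounded and uniformly Lipschitz in $t$. A diagonal argument gives a subsequence along which $S^{ii}_{R\zeta}(t)$ converges strongly for all $t$.

By Cauchy's estimate, $S_kx-xS_k=\pa_kS_k$ has norm at most $\|S\|/\Re k$. The limit therefore commutes with multiplication by $x$, and is itself multiplication by a function $g_i$. Dividing (\ref{dg}) by $2k$ shows that it commutes with $\pa$, so $g_i$ is constant in $x$. Applying (\ref{wt}) to $S^{-1}$ gives $g_i\ne0$.

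Finally, $T_k\alpha=(kJ_k)^mS_k(1+\pa/k)^m\alpha$. The operator $kJ_k$ is convolution with $ke^{-kx}$. It has norm at most $|k|/\Re k$ and tends strongly to the identity along each ray in $\Pi$. Both assertions follow.
\end{proof}

\begin{lemma}\label{inv}
Let $\Im a\ne0$, let $(t,u)\in\U$ be admissible, and let $w=\Phi(t,u)$. There are nonzero numbers $\kappa_+$ and $\kappa_-$ such that for all $x\in[0,1]$
\begin{equation}\label{I}
\begin{split}
G_{w\bar w}(x,t,w(x))&=\kappa_+F_{u\bar u}(x,t,u(x)),\\
G_{\bar w\bar w}(x,t,w(x))&=\kappa_-F_{\bar u\bar u}(x,t,u(x)).
\end{split}
\end{equation}
The same numbers serve for $(t,u+z)$ when $z\in\D$ is small in $X$.
\end{lemma}

\begin{proof}
Take a trajectory starting at the given point. By (A1), we can differentiate the causality of $D\Phi$ in directions from $\D$. It follows that, for $z_1,z_2\in H^m_*$, the function $Q(z_1,z_2)$ vanishes on $[0,x]$ if either argument does. Replacing each $z_\nu$ by $J^m(1_{[0,x]}\pa^mz_\nu)$, we get
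\begin{equation}\label{Qb}
|Q(z_1,z_2)(x)|\le C\|z_1\|_{H^m(0,x)}\|z_2\|_{H^m(0,x)}.
\end{equation}

Let $\chi\in C_c^\infty((0,1)\times(t_0,t_1))$. Let $\alpha(x,t)$ and $\beta(x,t)$ be smooth and vanish near $x=0$, and let $i,j,l$ be signs. Put $z_1=e^{kx}\alpha e_j$ and $z_2=e^{k'x}\beta e_l$, and define
\begin{equation}\label{q}
q(k,k')=\iint\chi\,e^{-(k+k')x}\,[Q(z_1,z_2)]_i\,dx\,dt.
\end{equation}
This is a holomorphic function of $(k,k')$. We set $(k,k')=R(\zeta,\zeta')$, and all estimates below are locally uniform in $(\zeta,\zeta')\in\Pi^2$. By (\ref{Qb}), the integrand and $q$ are $O(R^{2m})$.

Multiply component $i$ of (\ref{E2}) by $\chi e^{-(k+k')x}$, and integrate by parts in $x$ and $t$. The result is
\begin{equation}\label{rec}
\Delta(k,k')\,q=\sigma+\sum_\nu L_\nu(k,k')\,q_\nu.
\end{equation}
The sum is finite, each $L_\nu$ is a polynomial of degree at most one, and each $q_\nu$ is of the form (\ref{q}) with other test functions and signs. The remaining quantities are
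\begin{align*}
\Delta(k,k')&=a_jk^2+a_lk'^2-a_i(k+k')^2,\\
\sigma&=\iint\chi\,\big[D^2G(T_k\alpha e_j,T_{k'}\beta e_l)-T_{k+k'}D^2F(\alpha e_j,\beta e_l)\big]_i\,dx\,dt.
\end{align*}
By Lemma \ref{symb}, $\sigma=O(1)$.

The polynomial $\Delta$ is never identically zero. Consequently a holomorphic function $f$ on $\Pi^2$ is bounded on each compact set by a constant times the supremum of $|\Delta f|$ on a larger compact set. To see this, apply the maximum principle on small discs whose boundaries avoid the zeros of $\Delta$. Thus, if all the functions (\ref{q}) are $O(R^d)$, then (\ref{rec}) shows that all are $O(R^{\max(d-1,-2)})$. After finitely many steps they are all $O(R^{-2})$, {\it including at the zeros of $\Delta$}. Using (\ref{rec}) once more gives
\begin{equation}\label{res}
\sigma\to0\qquad\text{if }(\zeta,\zeta')\in\Pi^2\text{ and }\Delta(\zeta,\zeta')=0.
\end{equation}

Put $\omega=\bar a/a$ and $r=\zeta/\zeta'$. The number $\omega$ is not real, because $\Re a$ and $\Im a$ are both nonzero. The equation $\Delta=0$ becomes
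\begin{equation}\label{roots}
\begin{aligned}
r&=(\omega-1)/2&&\text{for }(i,j,l)=(+,+,-),\\
r+1/r&=2/(\omega-1)&&\text{for }(i,j,l)=(+,-,-).
\end{aligned}
\end{equation}
In both cases $r$ is not real, so it is a quotient of two points of $\Pi$. Choose such points, and pass to a subsequence on which Lemma \ref{symb} holds for $\zeta$, $\zeta'$ and $\zeta+\zeta'$. Since $\chi,\alpha,\beta$ are arbitrary, (\ref{res}) and dominated convergence give
\[
g_j(\zeta,t)\,g_-(\zeta',t)\,G_{j-}=g_+(\zeta+\zeta',t)\,F_{j-},\qquad j=\pm.
\]
By continuity this holds on all of $[0,1]\times[t_0,t_1]$, which proves (\ref{I}).

Finally, let $z\in\D$ be small and vanish on $[0,\delta]$. By the causality of $D^2\Phi$, we have $D\Phi(t,u+z)\alpha=D\Phi(t,u)\alpha$ on $[0,\delta]$ for every $\alpha\in\D$. Repeat the argument for $u+z$ along a further subsequence. The limits $g_\pm$ at the initial time can be read off on $(0,\delta)$, so they are unchanged.
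\end{proof}

\subsection{Rigidity of the Controlled System}\label{s23}
Call $F$ {\it nondegenerate} if the real derivative in $u$ of $(F_{u\bar u},F_{\bar u\bar u})$ has rank two on a dense set of points $(x,t,u)$. For the CGLE (\ref{cubic}) we have $F_{u\bar u}=-2cu$. Hence it is nondegenerate, for every $\mu$, as soon as $c\ne0$ on a dense set.

\begin{theorem}\label{rig}
Let $\Im a\ne0$, let $F$ be nondegenerate, and let $G$ be any smooth function. Then every feedback equivalence on $X_1$ is locally of the form
\begin{equation}\label{triv}
\Phi(t,u)=\gamma(t)\,u+\phi(\cdot,t),\qquad\gamma(t)\in\C\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\mathcal I_F=(F_{u\bar u},F_{\bar u\bar u})$, and define $\mathcal I_G$ likewise. At an admissible point, differentiate (\ref{I}) in a direction $z\in\D$:
\[
D\mathcal I_G(x,t,w(x))\,(D\Phi\,z)(x)=\diag(\kappa_+,\kappa_-)\,D\mathcal I_F(x,t,u(x))\,z(x).
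\]
Suppose $x>0$ and $D\mathcal I_F$ has rank two at $(x,t,u(x))$. Since $z(x)$ is arbitrary, $D\mathcal I_G$ also has rank two, and so is injective. Therefore $(D\Phi\,z)(x)$ depends only on $z(x)$. For real smooth $\varphi$ this gives
\begin{equation}\label{mult}
\big(D\Phi\,(\varphi z)\big)(x)=\varphi(x)\,(D\Phi\,z)(x).
\end{equation}
The map $(x,t,u)\mapsto(x,t,u(x))$ is continuous and open on $(0,1)\times\U$. So the rank condition holds on an open dense subset of $(0,1)\times\U$. By (A2) and continuity, (\ref{mult}) holds everywhere.

It follows that $T_k=T$ on $\D^2$ for all $k$. By Lemma \ref{symb},
\begin{equation}\label{gam}
D\Phi(t,u)\,z=\gamma(t,u)\,z,\qquad z\in\D,
\end{equation}
first at admissible points and then, by continuity, throughout $\U$. As $\D$ is dense in $X_1$, this holds for all $z\in X_1$. The symmetry of $D^2\Phi$ gives $(D\gamma\,z_1)z_2=(D\gamma\,z_2)z_1$. Taking $z_1,z_2$ independent over $\C$, we find $D\gamma=0$. This proves (\ref{triv}).
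\end{proof}

\begin{remark}
For the CGLE, suppose also that $\Phi(t,0)=0$. Then near zero $\phi=0$, and the target is necessarily
\[
w_t=aw_{xx}+(\mu+\dot\gamma/\gamma)w-c|\gamma|^{-2}|w|^2w.
\]
The feedback law $w(1,t)=0$ is just $u(1,t)=0$. In particular, one cannot keep the cubic term and lower the growth rate by a time independent transformation.
\end{remark}

Backstepping designs often enlarge the target by trace and integral terms. The next theorem shows that this does not remove the obstruction.

\begin{theorem}\label{trace}
Replace (\ref{G}) by
\[
w_t=aw_{xx}+G\big(x,t,w,w(0,t),w_x(0,t)\big)+\int_0^xN(x,y,t,w(y,t))\,dy,
\]
with $G$ and $N$ smooth. Lemma \ref{inv} and Theorem \ref{rig} remain true for feedback equivalences such that $D\Phi$ and its inverse are causal throughout $\U$.
\end{theorem}

\begin{proof}
By causality, a variation of $u$ in $\D$ does not change $w$ near $0$. The traces are therefore constant in the differentiations leading to (\ref{E1}), (\ref{E2}) and (\ref{mult}). The integral adds a bounded causal operator to $B$, so Lemma \ref{symb} is unchanged.

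In (\ref{E2}) there are two new terms. The term $\int_0^xD^2N(Tz_1,Tz_2)\,dy$ contributes $O(1/R)$ to (\ref{rec}), by Lemma \ref{symb}. The term $\int_0^xDN\,Q(z_1,z_2)\,dy$ contributes expressions (\ref{q}) in which $\chi$ is replaced by
\[
\int_y^1e^{-(k+k')(x-y)}\chi(x,t)h(x,y,t)\,dx=\sum_{\nu=1}^{2m}\frac{\chi_\nu(y,t)}{(k+k')^\nu}+O(R^{-2m-1}).
\]
Here $h$ is an entry of $DN$, and the $\chi_\nu=\pa_x^{\nu-1}(\chi h)|_{x=y}$ are again test functions. By (\ref{Qb}), the remainder contributes $O(1/R)$. Thus (\ref{rec}) holds with coefficients $L_\nu=O(R)$ and an error $O(1/R)$. This is all that the rest of the argument uses.
\end{proof}

\subsection{Conversion into a Linear System}\label{s24}
When the invariants are absent, we construct a Volterra series of the kind proposed in \cite{vk}. We work with the Fourier transforms of its kernels and estimate them by dominants. For $\xi\in\C^n$, write $\xi^2=\sum\xi_j^2$ and $|\Im\xi|=\sum|\Im\xi_j|$.

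\begin{lemma}\label{ker}
For $j\ge1$, let $f_j(x,t)$ be continuous, holomorphic in $t$ for $\dist(t,I)<2\rho$, and bounded by $Mr^{-j}$. There are functions $p_n(x,t,\xi)$, $n\geq1$, holomorphic for $\dist(t,I)<\rho$ and $\xi\in\C^n$, such that
\begin{equation}\label{pn}
\begin{gathered}
\pa_tp_n-a\xi^2p_n=a\pa_x^2p_n+h_n,\\
h_n=\sum_{j=1}^nf_j\sum_{n_1+\dots+n_j=n}p_{n_1}\otimes\dots\otimes p_{n_j},
\end{gathered}
\end{equation}
where the tensor products are taken in $\xi$. The functions $\tilde p_n=p_n-\delta_{n1}e^{i\xi x}$ and $\pa_x\tilde p_n$ vanish at $x=0$, and
\begin{equation}\label{pb}
|\tilde p_n|+|\pa_x\tilde p_n|\le C^ne^{x|\Im\xi|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma_0(s)=\sin(s\sqrt{\xi^2})/\sqrt{\xi^2}$, and let $\Gamma_\nu$ be the convolution on $s\ge0$ of $\nu+1$ copies of $\Gamma_0$. Since $|\Im\sqrt{\xi^2}|\le|\Im\xi|$,
\[
|\Gamma_\nu(s)|+|\Gamma_\nu'(s)|\le\frac{2s^{2\nu}}{(2\nu)!}e^{s|\Im\xi|},\qquad0\le s\le1.
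\]
As $\Gamma_\nu''+\xi^2\Gamma_\nu=\Gamma_{\nu-1}$ for $\nu\ge1$, it suffices to solve
\begin{equation}\label{ie}
\tilde p_n(x)=-\sum_{\nu\ge0}a^{-\nu-1}\int_0^x\Gamma_\nu(x-y)\,\pa_t^\nu h_n(y)\,dy.
\end{equation}

Let $\pi_n(x)$ be the supremum of $|p_n|e^{-x|\Im\xi|}$ over $\xi\in\C^n$ and $\dist(t,I)<\rho(2-x)$. In (\ref{ie}), Cauchy's estimate for $\pa_t^\nu$ costs a factor $\nu!(\rho(x-y))^{-\nu}$. The sum over $\nu$ is then uniformly bounded. Each equation (\ref{ie}) is a linear Volterra equation for $p_n$ in this norm. It is solvable by successive approximation, and
\[
\pi_n(x)\le\delta_{n1}+C_0\int_0^x\sum_jr^{-j}\sum_{n_1+\dots+n_j=n}\pi_{n_1}\cdots\pi_{n_j}\,dy.
\]
By induction and Gronwall's inequality, $\sum\pi_n(x)\epsilon^n$ is dominated coefficientwise by the solution of
\[
\Theta_x=\frac{C_0\Theta}{r-\Theta},\qquad\Theta(0)=\epsilon.
\]
This solution is holomorphic in $\epsilon$ near $0$, uniformly for $x\in[0,1]$. Hence $\pi_n\le C^n$. Returning to (\ref{ie}) and its $x$ derivative gives (\ref{pb}).
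\end{proof}

\begin{theorem}\label{lin}
Let $F=b(x,t,u)u$, where $b(x,t,u)=b^\sharp(x,t,u,\bar u)$ for $|u|<r$. Assume that $b^\sharp(x,t,u,v)$ is smooth and bounded for $x\in[0,1]$, $\dist(t,I)<2\rho$ and $|u|,|v|<r$, and is holomorphic in $(t,u,v)$. The following are equivalent.
\begin{enumerate}
\item On some state space there is a feedback equivalence, defined near $I\times\{0\}$, onto an equation (\ref{G}) with $G$ real linear in $w$.
\item Either $a$ is real, or $b^\sharp$ is independent of $v$.
\item For every $\lambda\ge0$ there are a ball $\OO\subset X_1$ about $0$ and a feedback equivalence on $I\times\OO$ onto $w_t=aw_{xx}-\lambda w$, such that
\[
C^{-1}\|u\|_{H^1}\le\|\Phi(t,u)\|_{H^1}\le C\|u\|_{H^1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 1.

{\it Proof that 1 implies 2.} Let $\Im a\ne0$. The points $(t,z)$ with $z\in\D$ are admissible. By Lemma \ref{inv}, for each $x>0$ and $t\in I$, both $F_{u\bar u}$ and $F_{\bar u\bar u}$ vanish near $u=0$. So $F_{\bar u}=ub_{\bar u}$ is constant there, and the constant is its value $0$ at $u=0$. By analyticity, $\pa_vb^\sharp\equiv0$.

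{\it Proof that 2 implies 3.} It suffices to treat $\lambda=0$. Indeed, for $b\equiv-\lambda$ the construction gives a linear equivalence between the damped and undamped heat equations, and we can compose with it.

Suppose first that $b^\sharp$ is independent of $v$. Write $F=\sum f_ju^j$ and take $p_n$ from Lemma \ref{ker}. Let
\[
Y=\{w\in H^3(0,1):w(0)=w''(0)=0\}.
\]
All states of trajectories of both equations lie in $Y$. Extend $w\in X_1$ oddly to $(-1,1)$, and then to a function $W$ supported in $[-2,2]$, by a linear operator bounded on both $H^1$ and $H^3$. Write $W=\int e^{i\xi x}\hat W(\xi)\,d\xi$. The map $w\mapsto\hat W$ is compact from $X_1$ to $L^1$, since it factors through $H^{3/4}$. Define
\[
\Psi(t,w)(x)=\sum_{n\ge1}\int_{\R^n}p_n(x,t,\xi)\,\hat W(\xi_1)\cdots\hat W(\xi_n)\,d\xi.
\]
By (\ref{pb}), $\Psi(t,w)-w$ is a bounded holomorphic function of $t$ and of small $w\in X_1$. It takes values in $C^1[0,1]$ and has zero Cauchy data at $x=0$.

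By the Paley-Wiener-Schwartz theorem, the $n$th term at $x$ is a distribution supported in $[-x,x]^n$, applied to $W^{\otimes n}$. By continuity in $H^1$, the associated multilinear form vanishes when one argument vanishes on $[-x,x]$. These forms are therefore causal and independent of the extension beyond $[-1,1]$. For $w\in Y$, small in $X_1$, we may thus use $W''$ as the extension of $w''$. Since $\xi^2\hat W\in L^1$, equation (\ref{pn}) gives
\begin{equation}\label{Psi}
\pa_t\Psi+D\Psi\,[aw'']=a\Psi''+F(\cdot,t,\Psi).
\end{equation}
So $\Psi$ maps small heat trajectories to solutions of (\ref{F}) that are smooth in $t$ with values in $X_1$. Equation (\ref{F}) then shows that they are smooth in $x$ as well.

Write $D\Psi(t,0)=\mathrm{Id}+\K$, and put $\|w\|_x^2=|w(0)|^2+\int_0^x|w'|^2$. Causality gives $|(\K w)'(x)|\le C\|w\|_x$, so
\[
\|\K w\|_x^2\le C^2\int_0^x\|w\|_y^2\,dy.
\]
The Neumann series for $(\mathrm{Id}+\K)^{-1}$ thus converges uniformly in $t$. The inverse function theorem gives a holomorphic inverse $\Phi(t,\cdot)$ on a ball $\OO$ independent of $t$, with the bounds stated in 3.

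It remains to show that $\Phi$ maps trajectories to trajectories. Fix $t\in I$. By (\ref{Psi}), $\Psi(t,\cdot)$ is holomorphic from a neighbourhood of $0$ in $Y$ into $Y$, and
\[
a(\K w)''=\K(aw'')+\dot\K w-f_1(w+\K w).
\]
Since $\K$ is compact on $X_1$, this formula shows that it is compact on $Y$. The injective operator $\mathrm{Id}+\K$ is then invertible on $Y$. Hence $\Psi(t,\cdot)$ maps a neighbourhood of $0$ in $Y$ onto another one. For $u$ in the latter, (\ref{Psi}) yields
\[
\pa_t\Phi+D\Phi\,[au''+F(\cdot,t,u)]=a\Phi''.
\]
Both sides are holomorphic maps from the convex open subset $\OO\cap Y$ of $Y$ into $H^{-1}$, so the identity holds on all of $\OO\cap Y$. The image of a trajectory therefore solves the heat equation, and it is smooth as before.

If $a$ is real, apply the same construction to the pair $(u,v)$, with the single diffusion coefficient $a$ and the holomorphic nonlinearity
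\[
\Big(b^\sharp(x,t,u,v)\,u,\ \overline{b^\sharp(x,\bar t,\bar v,\bar u)}\,v\Big).
\]
Now $f_j$ and $p_n$ take values in multilinear maps on $\C^2$, and all the estimates hold in operator norm after $r$ is decreased. For real $t$ the construction commutes with $(u,v)\mapsto(\bar v,\bar u)$, so it restricts to $v=\bar u$.
\end{proof}

\begin{remark}
In the linearizable cases, every trajectory in $\OO$ that obeys the feedback law $\Phi(t,u(t))(1)=0$ satisfies $\|u(t)\|_{H^1}\le Ce^{-\lambda(t-t_0)}\|u(t_0)\|_{H^1}$. This follows from statement 3 and the energy estimate for the target.
\end{remark}

\section{Neumann Boundary Value Problem}\label{sec3}
We now require $u_x(0,t)=0$ and $w_x(0,t)=0$ in the definition of trajectories, and take $X_1=H^1(0,1)$. The space $\D$ is no longer dense in $X_1$, so the proof of rigidity needs one more step.

\begin{lemma}\label{neu}
In the Neumann problem, if (\ref{gam}) holds throughout $\U\subset I\times X_1$ for all $z\in\D$, then it holds for all $z\in X_1$.
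\end{lemma}

\begin{proof}
The compatibility conditions now determine the odd order derivatives at $0$ and leave the even ones free. Thus (A1) still holds. The proof of (A2) shows that every point of $\U$ is a limit of admissible points at which $u''(0)$ has any prescribed value.

By hypothesis, $D\Phi\,z=\gamma z+\Xi\,z(0)$, where $\Xi:\C\to X_1$ is real linear and depends continuously on $(t,u)$. At admissible points, (\ref{E0}) becomes
\[
\Xi\,[au''(0)+F(0,t,u(0))]=a\Phi''+G(\cdot,t,\Phi)-\pa_t\Phi-\gamma\,(au''+F(\cdot,t,u)).
\]
The right side is continuous from $\U$ into $H^{-1}$. This is also true with the additional terms of Theorem \ref{trace}, in which we set $w_x(0,t)=0$. Approach one point of $\U$ with $u''(0)=0$, and then with $u''(0)$ equal to an arbitrary number. Comparing the limits gives $\Xi=0$.
\end{proof}

\begin{theorem}
Theorems \ref{volt}, \ref{rig}, \ref{trace} and \ref{lin} hold for the Neumann problem.
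\end{theorem}

\begin{proof}
By (\ref{E0}), for admissible $(t,u)$ and $z\in\D$, the map $\epsilon\mapsto\Phi(t,u+\epsilon z)$ is differentiable with values in $H^{m+2}$. Hence $(Tz)'(0)=0$. In the proof of Theorem \ref{volt} we therefore have $K_x=0$ at $x=0$, and we extend $K$ evenly. The rest of that proof is unchanged.

Subsection \ref{s22} uses no boundary condition. The proofs of Theorems \ref{rig} and \ref{trace} go through with Lemma \ref{neu} in place of the density of $\D$.

In Theorem \ref{lin} we extend $w$ evenly and take $Y=\{w\in H^3:w'(0)=0\}$. Both $\Psi$ and its inverse preserve the Neumann condition, because $\Psi(t,w)-w$ has zero Cauchy data at $0$.
\end{proof}

\section{Remarks}
The obstruction is the presence of zeros of $\Delta$ in $\Pi^2$. The first ratio in (\ref{roots}) equals $0$ for the heat equation and $-1$ for the Schr\"odinger equation, and neither is a quotient of two points of $\Pi$. Our argument for the cubic term therefore needs dissipation and dispersion together, although either may be arbitrarily weak.

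Rigidity does not prevent local stabilization by linear feedback. Our theorems also leave aside dynamic feedback, transformations less regular than $C^3$, state spaces of analytic functions, and nonlocal conjugacies of one fixed closed loop. It remains open whether a merely continuous change of state can linearize the controlled CGLE when $\Im a\ne0$.

\end{document}
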